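# NON-GAUSSIAN SUMMANDS OF A GAUSSIAN NON-HERMITEAN MATRIX: phase transition and optimal accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-hermitean central limit theorem of Feinberg and Zee builds a Ginibre matrix from many independent non-Gaussian matrices. By Cramér's theorem, finitely many can never build it exactly. We show that two suitably chosen $N\times N$ matrices build it up to an error $e^{-cN}$ in total variation, although neither has a Gaussian singular value density at large $N$. One summand is $\epsilon G_1DG_2$, where $G_1,G_2$ are Gaussian and $D$ is a fixed matrix of size proportional to $N$, with a bounded limiting spectrum and no outliers above it. There is a phase transition at an explicit coupling $\epsilon_c$. Below it we construct the second summand. Above it the distance to Ginibre's ensemble tends to one for every choice of that summand. For the product of two Ginibre matrices, $\epsilon_c\approx0.409$. Finally, we prove that the order $N$ in the exponent is optimal. If one summand is bi-unitarily invariant, has bounded norm moments and has a non-Gaussian limiting singular value density, then the error is at least $e^{-CN}$.

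## 1 Introduction

Sums of independent random matrices are usually studied through their spectral densities. Feinberg and Zee [1] developed an addition formalism for the non-hermitean ensembles $P(\phi)\propto e^{-N\,{\rm tr}V(\phi^\dagger\phi)}$. They deduced that a normalized sum of $K$ such matrices has Ginibre's eigenvalue density when $N\to\infty$ and then $K\to\infty$. They pointed out that this does not make the sum Gaussian, and gave a separate argument for the full probability distribution, letting $K\to\infty$ at fixed $N$. Here we ask how far this second statement can be pushed. How few non-Gaussian matrices can add up to a Gaussian one, and how accurately?

Throughout, $G$ is the $N\times N$ Ginibre matrix, with independent complex Gaussian entries of variance $1/N$. We write $d_{TV}(\phi,\phi')=\sup_E|{\rm Prob}(\phi\in E)-{\rm Prob}(\phi'\in E)|$. A random matrix is *bi-invariant* if its law is unchanged by multiplication on either side by a unitary matrix. We denote by $\mu_\phi$ the uniform distribution on the $2N$ numbers $\pm s_i$, where the $s_i$ are the singular values of $\phi$. The free cumulants of its large $N$ limit are the $\Gamma_{2k}$ of [1]. For $G$ the limit is the semicircle law $\mu_{sc}$, with $\Gamma_{2k}=\delta_{k1}$.

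Earlier work points in two directions. At fixed $N$, Cramér's theorem [2] says that independent summands of $G$ are Gaussian, and Sapogov [3] proved a stability estimate for this theorem in one dimension. For identically distributed products of two real Gaussian matrices, Li and Woodruff [4] showed that the number of terms needed to approach a Gaussian matrix in total variation is of order $N$.

At $N=\infty$, on the other hand, Bercovici and Voiculescu [5] discovered that Cramér's theorem fails: $\mu_{sc}$ is the free convolution of two non-semicircular laws (see also [6]). This is the closest earlier result. It concerns only the limiting density, which does not control the law of the matrix. For example, $G$ rescaled to a fixed Hilbert–Schmidt norm can have the same limit as $G$ and yet lies at distance one from it.

We show that the phenomenon of [5] holds for the joint law of all $N^2$ entries, with exponential accuracy. Consider the *product ensemble*
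$$Y=G_1DG_2,\qquad D={\rm diag}(d_1,\dots,d_M),\quad d_k>0,\tag{1.1}$$
where $G_1$ and $G_2$ are independent complex Gaussian matrices of sizes $N\times M$ and $M\times N$, with entries of variance $1/N$. We assume that, for a finite compactly supported measure $\nu$ on $[0,\infty)$,
$$\nu_N\equiv\frac1N\sum_k\delta_{d_k}\to\nu\ \text{ weakly},\qquad \max_kd_k\to d_*\equiv\max{\rm supp}\,\nu>0.\tag{1.2}$$
Define
$$h(w)=\frac1{w^2}+\int\frac{\sigma^2(1+\sigma^2w^2)}{(1-\sigma^2w^2)^2}\,\nu(d\sigma),\qquad \frac1{\epsilon_c^2}=\inf_{0<w<1/d_*}h(w).\tag{1.3}$$

**Theorem 1 (the "Two Summand Theorem").** *Assume (1.2).*

*(a) If $0<\epsilon<\epsilon_c$, there are a constant $c>0$ and bi-invariant matrices $X$, independent of $Y$, such that for all large $N$*
$$d_{TV}(X+\epsilon Y,\,G)\le e^{-cN}.$$
*The measures $\mu_{\epsilon Y}$ and $\mu_X$ converge in probability to compactly supported laws, with*
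$$\Gamma_{2k}(\epsilon Y)=\epsilon^{2k}\!\int\sigma^{2k}d\nu,\qquad \Gamma_{2k}(X)=\delta_{k1}-\epsilon^{2k}\!\int\sigma^{2k}d\nu .$$
*In particular, neither limit is a semicircle.*

*(b) If $\epsilon>\epsilon_c$, then $d_{TV}(X+\epsilon Y,G)\to1$ for every sequence of random matrices $X$ independent of $Y$.*

The matrix $X$ is explicit. Take an $(N+M)\times(N+M)$ complex Gaussian matrix with entries of variance $1/N$, and add ${\rm diag}(0_N,(\epsilon D)^{-1})$. Keep the $N$ smallest singular values of the sum, and give them independent Haar distributed singular vectors.

With $N^2$ degrees of freedom one might hope for an error $e^{-cN^2}$. Our second result excludes this for a much wider class of summands.

**Theorem 2.** *Let $\phi$ be bi-invariant, with $\sup_N\langle\|\phi\|^p\rangle<\infty$ for every $p$, and let $\mu_\phi$ converge in probability to a deterministic law. Suppose $\Gamma_{2k}(\phi)\ne0$ for some $k\ge2$. Then for all large $N$ and every random matrix $X$ independent of $\phi$,*
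$$d_{TV}(X+\phi,\,G)\ge\exp\left(-C_k\,|\Gamma_{2k}(\phi)|^{-1/(k-1)}\,N\right),$$
*where $C_k$ depends only on $k$.*

Thus for $0<\epsilon<\epsilon_c$ the smallest attainable error lies between $e^{-CN}$ and $e^{-cN}$. We do not determine the constant in the exponent, and we do not treat $\epsilon=\epsilon_c$. The summands in Theorem 1 have the symmetry of the ensembles of [1], but we do not claim that they come from polynomial potentials.

Sections 2 and 3 bound the distance by an average of a ratio of determinants, at every finite $N$. Section 4 estimates this average. Section 5 completes the proof of Theorem 1 and gives examples, and Section 6 proves Theorem 2.

## 2 The Gas of Singular Values

In Sections 2 to 5.2 we absorb $\epsilon$ into $D$. This replaces $h(w)$ by $\epsilon^2h(\epsilon w)$, so the two cases of Theorem 1 become $\inf h<1$ and $\inf h>1$.

In Sections 2 to 4 we also multiply all matrices by $\sqrt N$. Then
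$$Y=\sum_{k=1}^M\frac{u_kv_k^\dagger}{\sqrt{c_k}},\qquad c_k=\frac N{d_k^2},$$
with independent standard complex Gaussian vectors $u_k,v_k$. We assume $c_1<\dots<c_M$ and remove this assumption at the end of Section 4. Squared singular values are listed in increasing order, multiple integrals run over this ordered region, and $\Delta(x)=\prod_{i<j}(x_j-x_i)$.

We begin with $1\times1$ matrices. Put
$$e_\lambda(x)=\sum_{j\ge0}\frac{(\lambda x)^j}{j!^2}=I_0(2\sqrt{\lambda x}).$$
The function $e_\lambda(|\xi|^2)$ is the average of $\exp(2\sqrt\lambda\,{\rm Re}\,e^{i\alpha}\xi)$ over $\alpha$. Hence, for a rotationally invariant complex random variable $\omega$,
$$\langle e_\lambda(|\sqrt x+\omega|^2)\rangle=e_\lambda(x)\,\langle e^{2\sqrt\lambda\,{\rm Re}\,\omega}\rangle.\tag{2.1}$$

If $\omega$ is a standard Gaussian, the last factor is $e^\lambda$, and $z=|\sqrt x+\omega|^2$ has density $e^{-x-z}e_x(z)$.

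If $\omega$ is a product of two independent standard Gaussians divided by $\sqrt c$, the factor is $(1-\lambda/c)^{-1}$ for $\lambda<c$. This $\omega$ has planar density $(2c/\pi)K_0(2\sqrt c\,|\omega|)$. By Graf's addition theorem, $z$ has density
$$k_c(x,z)=2c\,I_0\big(2\sqrt{c\min(x,z)}\big)\,K_0\big(2\sqrt{c\max(x,z)}\big).\tag{2.2}$$
These kernels are symmetric. They commute, since they describe the addition of independent variables. Their composition $\kappa=k_{c_1}\cdots k_{c_M}$ is therefore symmetric, and
$$\kappa e_\lambda=\frac{e_\lambda}{Q(\lambda)}\quad(\lambda<c_1),\qquad Q(\lambda)=\prod_k\left(1-\frac\lambda{c_k}\right).\tag{2.3}$$
Expanding in $\lambda$ shows that $\kappa$ maps $z^j$ to a monic polynomial of degree $j$.

Now let $X$ be bi-invariant, with fixed distinct squared singular values $x_i$, and independent of $Y$. The squared singular values of $X+Y$ have density
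$${\cal K}(x,z)=\frac{\Delta(z)}{\Delta(x)}\det[\kappa(x_i,z_j)].\tag{2.4}$$
Formulas of this type are known from the theory of Pólya ensembles [7, 8]. Here is a short verification. If $T$ has squared singular values $t_j$, the Berezin–Karpelevich integral [9] reads
$$\langle e^{2i\,{\rm Re\,tr}\,T^\dagger X}\rangle={\rm const}_N\,\frac{\det[e_{-t_j}(x_i)]}{\Delta(x)\Delta(t)}.\tag{2.5}$$
Gaussian integration gives $\langle e^{2i\,{\rm Re\,tr}\,T^\dagger Y}\rangle=\prod_jQ(-t_j)^{-1}$. Evaluate the right side of (2.5) at $z$ and integrate it against (2.4), using Andréief's identity
$$\int\det[f_i(z_l)]\det[g_j(z_l)]\,dz=\det\left[\int f_ig_j\right].$$
By (2.3) the result is (2.5) times $\prod_jQ(-t_j)^{-1}$. This is the characteristic function of $X+Y$, so uniqueness of Fourier transforms proves (2.4).

The same argument applies when $Y$ is replaced by a Gaussian matrix and $\kappa$ by $e^{-x-z}e_x(z)$.

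## 3 The Method of Enlargement

Let $n=N+M$. Let $\Phi$ be an $n\times n$ standard complex Gaussian matrix plus ${\rm diag}(0_N,\sqrt{c_1},\dots,\sqrt{c_M})$. Apply the Gaussian version of (2.4) in size $n$, and let $N$ of the initial values tend to zero. The squared singular values $x_1<\dots<x_n$ of $\Phi$ then have density
$$p(x)={\rm const}\cdot\Delta(x)\,e^{-\sum x_i}F_0(x),\qquad F_0(x)=\det[f_j(x_i)],\tag{3.1}$$
where
$$f_j(x)=x^{j-1}\quad(j\le N),\qquad f_{N+k}=e_{c_k}\quad(k\le M).$$
Let $X$ be the bi-invariant matrix with squared singular values $x'=(x_1,\dots,x_N)$, taken independent of $Y$.

We shall find a Markov kernel that carries $x$ *exactly* to the squared singular values of an $N\times N$ Gaussian matrix, and then compare it with ${\cal K}(x',z)$. Define
$$F(x,z)=\det\big[\,\kappa(x_i,z_1),\dots,\kappa(x_i,z_N),\ e_{c_1}(x_i),\dots,e_{c_M}(x_i)\,\big]_{i=1}^n.\tag{3.2}$$
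We need three properties of $F$.

**The integral over $z$.** By antisymmetry, integrating $\Delta(z)F$ over the ordered region is the same as integrating $\prod_j z_j^{j-1}F$ over $(0,\infty)^N$. This turns the $j$-th column, for $j\le N$, into a monic polynomial of degree $j-1$. Thus
$$\int\Delta(z)F(x,z)\,dz=F_0(x).\tag{3.3}$$

**The integral over $x$.** Let $L=\partial_x\,x\,\partial_x$, so that $Le_\lambda=\lambda e_\lambda$. For a polynomial $P$ put $W_P=P(L)e^{-x}$. This is $e^{-x}$ times a polynomial of the same degree as $P$. Integration by parts gives
$$\int_0^\infty W_P\,e_\lambda\,dx=P(\lambda)e^\lambda.\tag{3.4}$$
For any basis $P_i$ of the polynomials of degree less than $n$, the factor $\Delta(x)e^{-\sum x_l}$ is proportional to $\det[W_{P_i}(x_l)]$. Choose $P_i=\lambda^{i-1}Q(\lambda)$ for $i\le N$, and $P_{N+k}=\lambda^{k-1}$. For $i\le N$ we have
$$\int W_{P_i}e_{c_k}\,dx=0,\qquad\int W_{P_i}(x)\kappa(x,z)\,dx=L^{i-1}e^{-z}.$$
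The first identity follows from (3.4). The second holds because, by (2.3) and (3.4), both sides have the same Hankel transform, that is, the same integral against every $e_{-t}$ with $t>0$. The matrix in Andréief's identity is therefore block triangular, and
$$\int\Delta(x)e^{-\sum x_i}F(x,z)\,dx={\rm const}\cdot\Delta(z)e^{-\sum z_j}.\tag{3.5}$$

**Positivity.** Call an ordered family of functions *totally nonnegative* if, at any increasing sequence of points, all minors of its matrix of values are nonnegative. We use three classical facts [10, 11].

1. A kernel $u(\min(x,z))\,v(\max(x,z))$, with $u,v>0$ and $u/v$ increasing, is totally nonnegative. This applies to (2.2).
2. Composition with a totally nonnegative kernel preserves total nonnegativity.
3. The determinant of a totally nonnegative matrix is at most the product of the determinants of two complementary diagonal blocks.

Suppose $(g_1,\dots,g_r)$ is totally nonnegative and the functions $k_cg_j$ are finite. Then $(k_cg_1,\dots,k_cg_r,e_c)$ is totally nonnegative. To see this, cut off the $g_j$ at $\rho$, and append a point mass at a point $\zeta$ beyond $\rho$ and beyond all the evaluation points. Apply $k_c$, note that $k_c(x,\zeta)$ is a positive multiple of $e_c(x)$ for $x<\zeta$, and let $\rho\to\infty$.

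Start from point masses at $z_1,\dots,z_N$ and take this step with $c=c_1,c_2,\dots,c_M$ in turn. For $j<l$, the kernel $k_{c_l}$ multiplies $e_{c_j}$ by a positive number. Hence the matrix in (3.2) is totally nonnegative, and the third fact gives
$$0\le F(x,z)\le\det[\kappa(x_i,z_j)]_{i,j\le N}\ \det[e_{c_k}(x_{N+l})]_{k,l\le M}.\tag{3.6}$$

We now combine the three properties. By (3.3) and (3.6), $F_0\ge0$. It is analytic and not identically zero, so it is positive almost everywhere. Thus
$$\Lambda(x,z)=\frac{\Delta(z)F(x,z)}{F_0(x)}$$
is a probability density in $z$. By (3.1) and (3.5), $\int p(x)\Lambda(x,z)\,dx$ is proportional to $\Delta(z)^2e^{-\sum z_j}$. It is therefore the squared singular value density of the Gaussian matrix.

Define
$$R(x)=\frac{F_0(x)}{\Delta(x')\det[e_{c_k}(x_{N+l})]}.\tag{3.7}$$
Integrating (3.6) against $\Delta(z)$ shows that $0<R\le1$, and (3.6) itself says that ${\cal K}(x',z)\ge R(x)\Lambda(x,z)$. These two probability densities are thus within $1-R(x)$ in total variation. A bi-invariant law is determined by the law of its singular values, so averaging over $x$ yields
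$$d_{TV}(X+Y,G)\le\langle1-R(x)\rangle.\tag{3.8}$$
No large $N$ approximation has been made so far.

## 4 Exponential Accuracy

We now assume $\inf h<1$. We show that the $N$ smallest singular values of $\Phi$ then separate from the others, and that $R$ is close to one.

Choose $w$ and $\eta>0$ so that $[w-\eta,w+\eta]\subset(0,1/d_*)$ and $h\le1-2\eta$ on this interval. Introduce
$$m=\delta_0+\frac1{2N}\sum_k\big(\delta_{1/d_k}+\delta_{-1/d_k}\big),\qquad{\cal B}_N(u)=u+\int\frac{m(d\beta)}{u-\beta}.$$
The function $h_N(t)=\int(t-\beta)^{-2}m(d\beta)$ is $h$ with $\nu$ replaced by $\nu_N$, and ${\cal B}_N'=1-h_N$. By (1.2), for large $N$,
$$w+\eta<\frac1{\max_k d_k},\qquad h_N<1-\eta\ \text{ on }[w-\eta,w+\eta].\tag{4.1}$$
Set
$$a={\cal B}_N(w)=\frac1w+w-w\int\frac{\sigma^2\,\nu_N(d\sigma)}{1-\sigma^2w^2}.$$
The integral is less than $h_N(w)<1$, so $1/w<a<w+1/w$. In this section, $C$ denotes constants that depend only on $w$, $\eta$ and $\sup_N M/N$.

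### 4.1 A Generating Function

Let $n_-$ be the number of $x_i\le Na^2$. Given complex numbers $\theta,\zeta$, define functions $\tilde f_j$ as follows. For $j\le N$, multiply $f_j$ by $\theta$ on the region $x>Na^2$. For $j>N$, multiply $f_j$ by $\zeta$ on the region $x\le Na^2$. Let
$$Z(\theta,\zeta)=\left\langle\frac{\det[\tilde f_j(x_i)]}{F_0(x)}\right\rangle.$$

At $\theta=\zeta=0$ the determinant vanishes unless $n_-=N$, and in that case it is the denominator of (3.7). At $\zeta=1/\theta$ we have multiplied $n-n_-$ rows by $\theta$ and $M$ columns by $1/\theta$. Therefore
$$Z(0,0)=\langle R^{-1}\mathbf 1_{n_-=N}\rangle,\qquad Z(\theta,1/\theta)=\langle\theta^{N-n_-}\rangle.$$
The average of the second quantity over $|\theta|=1$ is ${\rm Prob}(n_-=N)$. Since $1-R\le R^{-1}-1$,
$$\langle1-R\rangle\le1-2\,{\rm Prob}(n_-=N)+Z(0,0)\le3\sup_{|\theta|,|\zeta|\le1}|Z(\theta,\zeta)-1|.\tag{4.2}$$

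Let $\psi_1,\dots,\psi_n$ be the basis of $\{W_P:\deg P<n\}$ with $\int\psi_if_j=\delta_{ij}$. It exists because, by Andréief's identity, the determinant of this pairing is proportional to the total mass of (3.1). The same identity gives
$$Z=\det(1+A),\qquad A_{ij}=\int\psi_i\,(\tilde f_j-f_j).$$
Every nonzero eigenvalue of $A$ is an eigenvalue of the integral kernel
$$(\theta-1)\mathbf 1_{x>Na^2}H_1(x,y)+(\zeta-1)\mathbf 1_{x\le Na^2}H_2(x,y),\tag{4.3}$$
with an eigenfunction in the span of the $\tilde f_j-f_j$. Here
$$H_1(x,y)=\sum_{j\le N}f_j(x)\psi_j(y),\qquad H_2(x,y)=\sum_{j>N}f_j(x)\psi_j(y).$$

### 4.2 Contour Integrals

We represent $H_1$ and $H_2$ by double contour integrals, as is customary for Gaussian matrices with a source [12, 13].

Write $H_\alpha(x,\cdot)=W_P$, and let $\Pi(\lambda)=\lambda^NQ(\lambda)$. The zeros of $\Pi$ form two groups: the $N$-fold zero at the origin (group 1), and the $c_k$ (group 2). By (3.4) and the duality of the bases, $P$ interpolates $e^{-\lambda}e_\lambda(x)$ on group $\alpha$ and interpolates zero on the other group, with multiplicities. Hermite's interpolation formula gives
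$$P(\lambda')=\frac1{2\pi i}\oint\frac{e^{-\lambda}e_\lambda(x)\,\Pi(\lambda')}{(\lambda'-\lambda)\,\Pi(\lambda)}\,d\lambda,$$
where the loop encloses only group $\alpha$ and $\lambda'$ lies outside it.

We also have, on any upward vertical line in the right half plane,
$$W_P(y)=\frac2{\pi i}\int P(v^2)\,e^{v^2}K_0(2v\sqrt y)\,v\,dv.$$
For $P=1$ this follows by inserting $K_0(2vr)=\int_r^\infty e^{-2vt}(t^2-r^2)^{-1/2}dt$ and doing the Gaussian integral. The general case follows from $LK_0(2v\sqrt y)=v^2K_0(2v\sqrt y)$.

Put $\lambda=Nu^2$, rescale $v$ by $\sqrt N$, and let $\Omega(u)=e^{Nu^2}\Pi(Nu^2)$. Then
$$H_\alpha(Ns^2,Nr^2)=-\frac{2N}{\pi^2}\int_{{\rm Re}\,v=w}\!dv\int_{{\cal C}_\alpha}\!du\ \frac{uv}{v^2-u^2}\,\frac{\Omega(v)}{\Omega(u)}\,I_0(2Nus)\,K_0(2Nvr).\tag{4.4}$$
Up to a constant factor, $|\Omega|=e^{NS}$, where
$$S(u)={\rm Re}\,u^2+\int\log|u-\beta|^2\,m(d\beta).$$
On the $v$ contour, (4.1) and the inequality $\log(1+x)\le x$ give
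$$S(w+iy)\le S(w)-\eta y^2.\tag{4.5}$$

In the Appendix we construct contours ${\cal C}_1$ in $0\le{\rm Re}\,u\le w-\eta$ and ${\cal C}_2$ in ${\rm Re}\,u\ge w+\eta$. Each consists of two graphs of slope at most $\sqrt n$ and at most two vertical segments, and lies in $|{\rm Im}\,u|\le C$. On both, writing $t={\rm Re}\,u$,
$$S(u)\ge S(w)+2a(t-w)+\eta^2|t-w|-\frac1N.\tag{4.6}$$

Since $|I_0(2Nus)|\le e^{2Nts}$, the last two inequalities give
$$\left|\frac{\Omega(w+iy)}{\Omega(u)}I_0(2Nus)\right|\le\exp\Big(1-N\eta y^2-N\eta^2|t-w|+2Nws+2N(t-w)(s-a)\Big).$$
The kernel (4.3) involves $H_1$ only for $s>a$, and $H_2$ only for $s\le a$. In both cases $(t-w)(s-a)\le-\eta|s-a|$. Moreover, $|K_0(2Nvr)|\le K_0(2Nwr)$, and $|uv/(v^2-u^2)|\le C(1+t)(1+|y|)$ because $|v\pm u|\ge\eta$.

Integrating in (4.4), with $|t-w|\ge\eta$, we find that the kernel (4.3) at $(Ns^2,Nr^2)$ is bounded in modulus by $g_1(s)g_2(r)$, where
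$$g_1(s)=CN^2e^{-N\eta^3}\,e^{2Nws-2N\eta|s-a|},\qquad g_2(r)=K_0(2Nwr).$$

Suppose $\chi$ is an eigenfunction with eigenvalue $\tau$, of the kind described after (4.3). Then $|\tau\chi|\le g_1\int g_2|\chi|$. The integral is finite, because $\chi$ is locally bounded and grows at most polynomially. Multiply by $g_2$, integrate, and use $K_0(x)\le\sqrt{\pi/2x}\,e^{-x}$. This gives
$$|\tau|\le\int_0^\infty g_1(s)g_2(s)\,2Ns\,ds\le CN^3e^{-N\eta^3}.$$
The matrix $A$ has $n\le CN$ eigenvalues, so $|Z-1|\le CN^4e^{-N\eta^3}$ for large $N$. By (3.8) and (4.2),
$$d_{TV}(X+Y,G)\le CN^4e^{-N\eta^3}.\tag{4.7}$$

The constants do not depend on the spacings of the $d_k$. If some $d_k$ coincide, perturb them slightly, which preserves (4.1). The laws of $X$ and $Y$ are weakly continuous in $D$, and $d_{TV}$ is lower semicontinuous under weak convergence. Hence (4.7) holds in general. This proves the inequality in Theorem 1(a).

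## 5 The Phase Transition in the Product Ensembles

We return to the normalization of Section 1 and use two standard results.

The first is the addition law, derived diagrammatically in [1] and proved in [14, 15]. Let $X$ and $Y$ be independent, with $Y$ bi-invariant, and let $\mu_X$ and $\mu_Y$ converge weakly in probability to deterministic compactly supported laws. Then $\mu_{X+Y}$ converges likewise, and the cumulants $\Gamma_{2k}$ add.

The second is that, for the ensemble (1.1), $\mu_Y$ converges in probability to the symmetric free compound Poisson law with $\Gamma_{2k}=\int\sigma^{2k}d\nu$ [16, 17]. Note also that $\|Y\|\le\|G_1\|\|D\|\|G_2\|$ has bounded moments, and is at most a constant $C_0$ with probability tending to one.

Let ${\cal O}_N$ be the set of matrices $\phi$ for which $\mu_\phi$ is within Lévy distance $\tau_N$ of $\mu_{sc}$. We let $\tau_N\to0$ slowly enough that ${\rm Prob}(G\in{\cal O}_N)\to1$. Both phases are governed by the following observation.

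*Suppose that deterministic matrices $X_N$ satisfy ${\rm Prob}(X_N+Y\in{\cal O}_N)\ge p_0>0$ along a subsequence. Then, along a further subsequence, $\mu_{X_N}$ converges to a compactly supported law $\mu$ whose Blue's function $1/w+\sum_k\Gamma_{2k}w^{2k-1}$ is*
$${\cal B}(w)=\frac1w+w-\int\frac{\sigma^2w}{1-\sigma^2w^2}\,\nu(d\sigma).\tag{5.1}$$

Indeed, for large $N$ some realization of $Y$ satisfies both $\|Y\|\le C_0$ and $X_N+Y\in{\cal O}_N$. By Weyl's inequality, all but $o(N)$ singular values of $X_N$ are then at most $C_0+3$. A subsequence of $\mu_{X_N}$ therefore has a compactly supported limit. By the addition law $\mu_{X_N+Y}$ converges in probability, and its limit can only be $\mu_{sc}$. This gives (5.1).

### 5.1 The Weak Coupling Phase

Let $\inf h<1$, and let $X$ be the matrix of Section 3. By (4.7), ${\rm Prob}(X+Y\in{\cal O}_N)\to1$. Conditioning on $X$ and applying the observation, we see that a law $\mu$ satisfying (5.1) exists. It is unique, since its moments are prescribed.

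The observation also shows that ${\rm Prob}(X_N+Y\in{\cal O}_N)\to0$, uniformly over all deterministic $X_N$ for which $\mu_{X_N}$ is at least a fixed distance from $\mu$. Conditioning on $X$ again, we conclude that $\mu_X\to\mu$ in probability. This completes the proof of Theorem 1(a).

### 5.2 The Strong Coupling Phase

Let $\inf h>1$. We show that no compactly supported probability measure has the Blue's function (5.1). The observation then gives $\sup_{X_N}{\rm Prob}(X_N+Y\in{\cal O}_N)\to0$, and Theorem 1(b) follows by conditioning on $X$.

Suppose such a $\mu$ exists, and let ${\cal G}(z)=\int(z-x)^{-1}\mu(dx)$. Then ${\cal G}({\cal B}(w))=w$ for small $w$. The function (5.1) is analytic off the real axis, and
$${\rm Im}\,{\cal B}(w)=\big(1-\hat h(w)\big)\,{\rm Im}\,w,$$
where
$$\hat h(w)=\frac1{|w|^2}+\frac12\int\left(\frac{\sigma^2}{|1-\sigma w|^2}+\frac{\sigma^2}{|1+\sigma w|^2}\right)\nu(d\sigma).$$

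The function $\hat h$, with values in $(0,\infty]$, is lower semicontinuous on the plane and equals $h$ on $(0,1/d_*)$. By monotone convergence it also exceeds one at $1/d_*$. Hence $\hat h>1$ on a $\delta$-neighborhood of the closed segment $[0,1/d_*]$, for some $\delta>0$. The lower half of this neighborhood is connected, and ${\cal B}$ maps it into the upper half plane. By analytic continuation, ${\cal G}({\cal B}(w))=w$ throughout it.

For $\nu$-almost every $\sigma_0$ we have $\liminf_{y\downarrow0}\nu([\sigma_0-y,\sigma_0+y])/y>0$. Choose such a point with $|1/\sigma_0-1/d_*|<\delta$, and put $z_y={\cal B}(1/\sigma_0-iy)$. For small $y$ we have $\hat h(1/\sigma_0-iy)\ge{\rm const}/y$, so ${\rm Im}\,z_y$ stays bounded away from zero as $y\downarrow0$.

Along a subsequence, $z_y$ therefore tends either to infinity or to a point of the open upper half plane. Accordingly, ${\cal G}(z_y)$ tends either to zero or to a non-real number. But ${\cal G}(z_y)=1/\sigma_0-iy\to1/\sigma_0$. This contradiction proves Theorem 1(b).

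### 5.3 The Product of Two Ginibre Matrices

Take $M=N$ and $D=1$, and restore $\epsilon$. With $v=w^2$,
$$h=\frac1v+\frac{1+v}{(1-v)^2}.$$
The minimum on $(0,1)$ is at the root $v\approx0.3129$ of $2v^3+3v-1=0$, and
$$\epsilon_c\approx0.409.$$
For $0<\epsilon<\epsilon_c$, a Ginibre matrix thus contains $\epsilon G_1G_2$ as an independent summand, up to an exponentially small error.

Section 4 of [1] assigns to each summand an integrated planar density $\gamma(r)$. In terms of the cumulants it has the parametric form
$$\gamma=1-y\,{\cal A}(y),\qquad r^2=\gamma\,{\cal A}(y),\qquad{\cal A}(y)=\sum_k\Gamma_{2k}(-y)^{k-1},$$
with ${\cal A}$ continued along $y\ge0$. For $\epsilon G_1G_2$ we have ${\cal A}=\epsilon^2/(1+\epsilon^2y)$ and $\gamma(r)=r/\epsilon$, so the density diverges like $1/|z|$ at the origin. For $X$ we have ${\cal A}=1-\epsilon^2/(1+\epsilon^2y)$, and $\gamma/r^2=1/{\cal A}$ is again not constant. Neither density is uniform.

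The product summand need not be the smaller of the two. For $M=16N$ and $D=1$, the choice $v=1/8$ gives $h=8+16\cdot72/49<32$. We may therefore take $\epsilon^2=1/32$, and then both summands have $\Gamma_2=1/2$.

### 5.4 An Application: Summands with Prescribed Cumulants

*For every $p\ge2$ and all sufficiently small real numbers $\gamma_2,\dots,\gamma_p$, there are independent bi-invariant matrices $\phi_1,\phi_2$ and a constant $c>0$ such that $d_{TV}(\phi_1+\phi_2,G)\le e^{-cN}$ for large $N$, and*
$$\Gamma_2(\phi_1)=\Gamma_2(\phi_2)=\tfrac12,\qquad\Gamma_{2k}(\phi_1)=-\Gamma_{2k}(\phi_2)=\gamma_k\quad(2\le k\le p).$$

To prove this, fix $p-1$ distinct points in $(0,1/4)$. Solving a Vandermonde system, write $\gamma_k=\int\sigma^{2k}d(\nu_+-\nu_-)$, where $\nu_\pm$ are nonzero positive measures of small mass on these points. Let $Y_\pm$ be corresponding product ensembles. For $2Y_\pm$, the value $h(3/2)$ is $4/9$ plus a small term. Theorem 1(a) therefore supplies $X_\pm$ such that $X_\pm+Y_\pm$ is exponentially close to $G/2$.

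Take all these matrices independent, together with two further Ginibre matrices $G',G''$. With $b=\int\sigma^2d(\nu_+-\nu_-)$, the matrices
$$\phi_1=Y_++X_-+\sqrt{\tfrac14-b}\ G',\qquad\phi_2=Y_-+X_++\sqrt{\tfrac14+b}\ G''$$
have the stated properties.

## 6 A Universal Bound on the Accuracy

We prove Theorem 2 by applying Sapogov's truncation argument [3] to linear functions of a few matrix entries. It forces their classical cumulants to be small. One of these cumulants is then identified with $\Gamma_{2k}$.

Let $\delta=e^{-\ell}>0$ be any upper bound for $d_{TV}(X+\phi,G)$. We must show that $\ell\le C_k|\Gamma_{2k}|^{-1/(k-1)}N$ for large $N$. We may therefore assume that $\ell$ exceeds a large constant independent of $N$ and $X$. Since $\phi$ and $G$ have symmetric laws, multiplying $X$ by an independent random sign does not increase the distance. So we may also assume that $X$ has a symmetric law.

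Let $T$ be supported on the upper left $2k\times2k$ corner, with ${\rm tr}\,T^\dagger T=1$. Put
$$\xi=\sqrt{2N}\,{\rm Re\,tr}\,T^\dagger X,\qquad\omega=\sqrt{2N}\,{\rm Re\,tr}\,T^\dagger\phi.$$
These variables are independent and symmetric, and their sum is within $\delta$ of a standard normal variable. Every moment of $\omega$ is bounded uniformly in $N$ and $T$, because each column of $\phi$ is isotropic and has length at most $\|\phi\|$.

Set $b=\sqrt{2\ell}$. By symmetry, ${\rm Prob}(|\xi|>b)$ and ${\rm Prob}(|\omega|>b)$ are each at most $2\,{\rm Prob}(|\xi+\omega|>b)\le4\delta$. Let $\xi'=\xi\mathbf 1_{|\xi|\le b}$ and $\omega'=\omega\mathbf 1_{|\omega|\le b}$. Their sum is bounded by $2b$ and is within $9\delta$ of the normal law. For complex $z$ with $|z|\le r\equiv b/10$ it follows that
$$\left|\langle e^{z\xi'}\rangle\langle e^{z\omega'}\rangle-e^{z^2/2}\right|\le18\,\delta\,e^{2br}+e^{-2b^2+2br}\le19\,e^{-0.3b^2}\le\tfrac12e^{-r^2/2}.\tag{6.1}$$
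The second term in the first bound accounts for the normal tail beyond $2b$.

By (6.1), $\langle e^{z\omega'}\rangle$ has no zeros in $|z|\le r$. Since $\langle e^{x\xi'}\rangle\ge1$ for real $x$, it also satisfies
$$|\langle e^{z\omega'}\rangle|\le\langle e^{({\rm Re}\,z)\omega'}\rangle\le2e^{r^2/2}$$
there. The Borel–Carathéodory bound for the Taylor coefficients of its logarithm now gives, for the classical cumulant of order $2k$,
$$|{\rm cum}_{2k}(\omega')|\le(2k)!\,(r^2+2\log2)\,r^{-2k}.$$

By the Cauchy–Schwarz inequality, the truncation changes each moment of order at most $2k$ by $O(\sqrt\delta)$. The same is then true of this cumulant. For large $\ell$ the change is smaller than $\ell^{1-k}$, so
$$|{\rm cum}_{2k}(\omega)|\le C_k'\,\ell^{1-k}.\tag{6.2}$$
Joint cumulants are symmetric and multilinear. By polarization, a bound $C_k''\ell^{1-k}$ holds for the joint cumulant of any $2k$ of the variables $\sqrt N\phi_{ij}$ and $\sqrt N\phi^*_{ij}$ in the corner. Both constants depend only on $k$.

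We apply this to the cyclically arranged entries
$$\phi_{12},\ (\phi^\dagger)_{23},\ \phi_{34},\ \dots,\ (\phi^\dagger)_{2k,1}.$$
Any proper nonempty subproduct uses some row or column of $\phi$ exactly once. Its mean vanishes, by invariance under a change of phase of that row or column. The joint cumulant is thus the mean of the whole product, which is
$$\big\langle\phi_{12}(\phi^\dagger)_{23}\cdots(\phi^\dagger)_{2k,1}\big\rangle=N^{1-2k}\big(\Gamma_{2k}+o(1)\big).\tag{6.3}$$

This is the known relation between cyclic moments and free cumulants [18]. Let us check that our hypotheses suffice for it. The left side equals
$$\sum_{\pi\in S_{2k}}{\rm Wg}(\pi^{-1}\pi_0)\,\langle{\rm Tr}_\pi(\phi,\phi^\dagger,\dots,\phi,\phi^\dagger)\rangle,$$
where $\pi_0$ is the full cycle and ${\rm Tr}_\pi$ is the product of traces along the cycles of $\pi$. The Weingarten function satisfies ${\rm Wg}(\pi)=N^{-2k-|\pi|}(\text{Möb}(\pi)+O(N^{-2}))$, where $|\pi|$ is the length in transpositions [18]. The term $\pi$ is therefore $O(N^{-|\pi|-|\pi^{-1}\pi_0|})$, and only noncrossing $\pi$ contribute at order $N^{1-2k}$. The normalized traces converge in probability to the moments of an $R$-diagonal element, and the bound on $\|\phi\|$ makes their products uniformly integrable. The limiting Möbius sum is the alternating free cumulant of that element, which equals $\Gamma_{2k}$ [17, Lecture 15].

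Combining (6.3) with the polarized form of (6.2), we obtain for large $N$
$$\tfrac12\,|\Gamma_{2k}|\,N^{1-k}\le C_k''\,\ell^{1-k}.$$
Hence $\ell\le(2C_k''/|\Gamma_{2k}|)^{1/(k-1)}N$, which proves Theorem 2.

## Appendix: A Note Concerning the Contours

The contours used in Section 4 are a slight thickening of the curve introduced by Biane [19]. We verify the properties that we need.

The measure $m$ has bounded total mass $m_0=n/N$. For real $t$ define
$$q(t)=\inf\left\{q>0:\ \int\frac{m(d\beta)}{(t-\beta)^2+q}\le1\right\}.$$
Then $0\le q\le m_0$, and $q=0$ on $[w-\eta,w+\eta]$. The set where $q>0$ is $\{h_N>1\}$. It is a finite union of bounded open intervals and contains all the atoms of $m$.

On these intervals $q$ is analytic and solves $\int E^{-1}dm=1$, where $E=(t-\beta)^2+q$. It tends to zero at their endpoints. Differentiating and applying the Cauchy–Schwarz inequality twice gives
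$$|q'|=\frac{2\left|\int(t-\beta)E^{-2}dm\right|}{\int E^{-2}dm}\le\frac2{\left(\int E^{-2}dm\right)^{1/2}}\le2\sqrt{m_0}.\tag{A.1}$$

Let $u(t)=t+i\sqrt{q(t)}$ and $\Psi(t)=S(u(t))$. The function ${\cal B}_N(u(t))$ is real and continuous. Locally, $S$ is the real part of a primitive of $2{\cal B}_N$, so $\Psi'(t)=2{\cal B}_N(u(t))$.

We claim that $\Psi$ is convex. On the interior of $\{q=0\}$ we have $\Psi''=2(1-h_N)\ge0$. On $\{q>0\}$ we have
$${\rm Re}\,{\cal B}_N'(u(t))=\int2qE^{-2}\,dm>0,\qquad1={\rm Re}\,u'(t)=\tfrac12\Psi''(t)\,{\rm Re}\,\frac1{{\cal B}_N'(u(t))},$$
so $\Psi''>0$. Since $\Psi'$ is continuous, the claim follows.

Moreover, $\Psi(w)=S(w)$, $\Psi'(w)=2a$, and $\Psi''\ge2\eta$ on $[w-\eta,w+\eta]$. Convexity then gives
$$\Psi(t)\ge S(w)+2a(t-w)+\eta^2|t-w|\qquad\text{for }|t-w|\ge\eta.\tag{A.2}$$

Now put $y(t)=\sqrt{q(t)+1/N}$. By (A.1), its slope is at most $\sqrt{m_0N}=\sqrt n$. The logarithmic term in $S$ increases with $y^2$, so
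$$S(t\pm iy)\ge\Psi(t)-\frac1N\qquad\text{whenever } q(t)\le y^2\le q(t)+\frac1N.\tag{A.3}$$

Choose $\rho>\max_k1/d_k$ with $q(\rho)=0$. Let ${\cal C}_2$ be the positively oriented boundary of
$$\{w+\eta\le{\rm Re}\,u\le\rho,\ |{\rm Im}\,u|\le y({\rm Re}\,u)\}.$$
Let ${\cal C}_1$ be the positively oriented boundary of
$$\{0\le{\rm Re}\,u\le w-\eta,\ |{\rm Im}\,u|\le y({\rm Re}\,u)\},$$
with the side on the imaginary axis omitted.

Under $\lambda=Nu^2$, the contour ${\cal C}_1$ becomes a closed loop around the origin, and ${\cal C}_2$ becomes a closed loop around the $c_k$. The image of the line ${\rm Re}\,v=w$ lies outside both. All the vertical segments lie where $q=0$, so (A.3) applies on the whole of both contours. Together with (A.2), it gives (4.6).
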